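# Three Masks Suffice: Identifying Concepts from Asymmetric Dual Projections in Video-Text Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular video-text models compare a frame with a caption through two masks, one for each modality. Their identification guarantees, however, use only the supports of the masks and are the same as for a single mask. In this paper, we ask what the asymmetry between the two masks can identify. For binary masks the answer is nothing, because alignment forces them to coincide. For soft masks, we determine exactly which concepts bi-Lipschitz encoders identify, and how stably. We attach to each concept a resonance index $\kappa$, computable by linear programming. A concept that the supports fail to isolate is identifiable if and only if $\kappa<1$. At alignment tolerance $\varepsilon$, its worst-case entanglement has order $\varepsilon^{1-\kappa}$, with an extra logarithm when $\kappa=0$. As a consequence, three mask pairs can identify any number $d$ of dependent, always co-occurring concepts at rate $\sqrt\varepsilon$, and four can achieve $\varepsilon\log(1/\varepsilon)$. Both counts are optimal. Binary masks need more than $\log_2d$ pairs, and random soft masks have a sharp threshold at $d/2$.

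**Keywords:** Video-Text Alignment · Identifiability · Representation Learning

## 1 Introduction

A caption and a video frame rarely carry the same information. Zhu et al. [1] call this *semantic asymmetry*. Their model, MoVA, expresses it by equating a masked caption latent with a differently masked frame latent. Their identification theorem concerns unions and intersections of mask supports, exactly as in the single-mask theory for images [2]. The second mask thus plays no part in the conclusion, and two concepts that always appear together are never separated.

This raises a basic question: **can the asymmetry itself identify concepts?**

Binary masks cannot, since a coordinate selected on only one side would have to vanish. Soft masks are different. They allow a concept to be prominent in the caption and faint in the frame, by a factor that changes from one kind of scene to another. Zhu et al. report that a soft variant retrieves comparably, and prefer hard masks for interpretability [1, App. C]. Sigmoid masks indeed have full support, so a theory of supports says nothing about their individual coordinates.

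We show that the ratios of the two masks can separate concepts even when every mask has full support. The only obstruction is a product of powers of concepts that is rescaled in the same way as the target concept. The exponents in such products determine both identifiability and stability.

We make three contributions.

- **An exact criterion.** For any finite family of hard or soft mask pairs, we determine which concepts each learned coordinate can depend on. The latents may be dependent, and the masks are unknown.
- **Sharp stability.** We give matching upper and lower bounds on entanglement at small positive tolerance. The proof in [1] treats only the zero-tolerance limit.
- **Optimal mask counts.** We find how many mask pairs are needed in the binary, best-case soft, and random soft settings.

## 2 Related Work

### 2.1 Video-Text Alignment

CLIP [3] aligns whole embeddings. SmartCLIP [2] masks the image embedding according to the caption, and MoVA [1] masks both embeddings at every frame. We retain MoVA's generative equation and let its masks take values in $[0,1]$.

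### 2.2 Latent Variable Identification

Multi-view theory identifies shared blocks and their intersections [4–6]. For linear dictionaries, singleton intersections also give error linear in the noise [7]. Changes of scale across segments identify *independent* sources in time-contrastive learning, using at least as many segments as sources [8]. Bi-Lipschitz assumptions are used in [9] for approximate identification up to rigid motions.

Without independence, Ahuja et al. [10] reduce identification to finding the maps that intertwine the latent mechanisms. Our problem is an instance of that principle. Their results for unknown additive perturbations require perturbations that span all $d$ dimensions [11].

The closest mathematics is the theory of resonances for a single contraction, going back to Poincaré and Sternberg [12]. Kvalheim and Revzen [13] prove uniqueness of nonresonant eigenfunctions whose smoothness exceeds a *spectral spread*. We borrow the technique of iterating a contraction and rescaling. Our setting has several commuting maps, only Lipschitz regularity, approximate equations, and eigenvalues chosen by the learner. The sharp answer then requires eliminating concepts in a particular order, analogous to the degeneracy ordering of a graph [14].

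## 3 Problem Formulation

**Notations.** All norms are sup norms, and $Q_R=[-R,R]^d$ with $d\ge2$. The standard basis vectors are $e_j$, and $\odot$ is the coordinate-wise product. We write $z_B$ for $z$ with its coordinates outside $B$ set to zero. A map is $M$-bi-Lipschitz if it changes distances by factors in $[1/M,M]$.

**Data-generating process.** A caption has latent $z\in Q_R$ and nuisance $\nu$. A frame has latent $v\in Q_R$, nuisance $\nu'$, and a class $k\in[K]$ with mask pair $a^k,b^k\in[0,1]^d$. Following [1], and suppressing the time index,

$$
\mathbf T=G^{\mathrm T}(z,\nu),\qquad \mathbf X=G^{\mathrm V}(v,\nu'),\qquad a^k\odot z=b^k\odot v. \tag{1}
$$

If exactly one of $a^k_j,b^k_j$ is zero, then $z_j$ or $v_j$ vanishes throughout class $k$. This is impossible for latent coordinates with densities. We therefore take both masks to have the same support $S_k$, and assume $\bigcup_kS_k=[d]$. In particular, binary masks satisfy $a^k=b^k$.

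For $j\in S_k$, define the *gain* $\lambda^k_j=a^k_j/b^k_j$. The pairs allowed in class $k$ form the set

$$
L_k=\{(z,v)\in Q_R\times Q_R:\ v_j=\lambda_j^kz_j\ \text{ for all }j\in S_k\}.
$$

Choose $\Gamma\ge1$ so that all gains lie in $[1/\Gamma,\Gamma]$.

**Goal.** For each concept $i$, we want to (a) decide whether alignment forces one learned coordinate to encode $z_i$ alone, and (b) bound the influence of the other concepts when alignment is approximate.

**Examples.** Suppose *archer*, *bow* and *arrow* occur in every frame. Three kinds of shots have gains $(1,1,1)$, $(2,2,2)$ and $(1,2,4)$. The supports separate nothing. The bow coordinate $z_2$ is rescaled by $1,2,2$, and so is $\sqrt{|z_1z_3|}$. This function could be added to the bow coordinate without affecting alignment, but it is not Lipschitz. At tolerance $\varepsilon$, a Lipschitz encoder can still add a truncated copy of size $\sqrt\varepsilon$. We will show that nothing worse can happen.

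## 4 Identification Theory

Fix a concept $i$. Let $k_0,\dots,k_m$ be the classes whose supports contain $i$, and put $A=\bigcap_{p=0}^mS_{k_p}$. The elements of $A\setminus\{i\}$ are the *companions* of $i$. Each $j\in A$ has a *profile*

$$
w_j=\big(\log\lambda_j^{k_p}-\log\lambda_j^{k_0}\big)_{p=1}^m\in\mathbb R^m .
$$

**Definition 4.1 (Resonance Index and Core).** Let $i\in B\subseteq A$. A *resonance on $B$* is a vector $\alpha\in[0,\infty)^B$ with $\sum_{l\in B}\alpha_lw_l=w_i$. For $j\in B\setminus\{i\}$, let $\kappa(j,B)\in[0,\infty]$ be the supremum of $\alpha_j$ over these resonances. If $i$ has companions, its *resonance index* is

$$
\kappa_i=\max_{\{i\}\subsetneq B\subseteq A}\ \min_{j\in B\setminus\{i\}}\kappa(j,B). \tag{2}
$$

The *core* $B_i$ is the union of all sets $B$ with $i\in B\subseteq A$ and $\kappa(j,B)\ge1$ for every $j\in B\setminus\{i\}$.

The vector $e_i$ is always a resonance. Changing $k_0$ applies an invertible linear map to the profiles, so it has no effect on the definition. Since $\kappa(j,B)$ is nondecreasing in $B$, the core itself has the defining property. Thus $B_i=\{i\}$ exactly when $i$ has no companions or $\kappa_i<1$.

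**Learning objective.** Fix $M\ge2$ such that every nonzero true mask entry is at least $1/M$. Let $f(z,\nu),g(v,\nu')\in\mathbb R^d$ be the text and frame encoders composed with their generators. Together with learned masks $(\hat a^k,\hat b^k)$, they form an *$\varepsilon$-solution* if the following hold.

1. Both $f$ and $g$ are continuous, and $M$-bi-Lipschitz in their first argument.
2. The learned mask entries lie in $\{0\}\cup[1/M,1]$, and $F_k=\operatorname{supp}\hat a^k\cap\operatorname{supp}\hat b^k$ has at least $|S_k|$ elements.
3. Almost surely in each class $k$,

$$
\|\hat a^k\odot f(z,\nu)-\hat b^k\odot g(v,\nu')\|\le\varepsilon. \tag{3}
$$

Inequality (3) is the per-frame form of the constraint in [1, Eq. (3)]. The first two requirements exclude collapse, since shrinking the embeddings or masks would satisfy (3) trivially. For now the learner uses one mask pair per class. Proposition 5.3 removes this grouping for dense masks.

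We measure entanglement by

$$
\operatorname{Ent}_i(f)=\min_{c\in[d]}\ \sup_{\nu,\tilde\nu}\ \sup_{z,z'\in Q_1:\ z_i=z'_i}|f_c(z,\nu)-f_c(z',\tilde\nu)|.
$$

Let $\Omega_i(\varepsilon)$ be its supremum over all $\varepsilon$-solutions. Concept $i$ is *identifiable* if $\Omega_i(0)=0$.

**Condition 4.2 (Identification Conditions).**

(i) *Invertibility.* The generators are homeomorphisms onto their images. The nuisance spaces are connected subsets of Euclidean spaces.

(ii) *Full support.* Every class has positive probability. Given class $k$, the law of $(z,v,\nu,\nu')$ has full support on the product of $L_k$ and the nuisance spaces.

(iii) *Interior evaluation.* The training cube satisfies $R\ge\Gamma^{4K}$.

**Theorem 4.3 (Identification from Asymmetry).** *Assume Condition 4.2. For all sufficiently small $\varepsilon>0$, with constants depending only on the true masks, $R$ and $M$,*

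$$
\Omega_i(\varepsilon)\asymp
\begin{cases}
\varepsilon & \text{if } i \text{ has no companions},\\
\varepsilon\log(1/\varepsilon) & \text{if }\kappa_i=0,\\
\varepsilon^{1-\kappa_i} & \text{if }0<\kappa_i<1,\\
1 & \text{if }\kappa_i\ge1.
\end{cases} \tag{4}
$$

*Concept $i$ is identifiable exactly in the first three cases. Moreover, after one permutation of a solution's coordinates, the following hold for every $i$.*

*(a) If $\varepsilon=0$, then on $Q_1$ the coordinate $f_i$ depends only on $z_{B_i}$. There is a $0$-solution in which it depends on every concept in $B_i$.*

*(b) If $i$ is identifiable, there is a function $h_i$ such that, for $z\in Q_1$ and $s,s'\in[-1,1]$,*

$$
|f_i(z,\nu)-h_i(z_i)|\le C\,\Omega_i(\varepsilon),\qquad |h_i(s)-h_i(s')|\ge |s-s'|/M-C\,\Omega_i(\varepsilon).
$$

**Concept preservation.** Part (b) says that the isolated coordinate also retains the value of its concept. By (3), the corresponding frame coordinate does the same on $Q_{1/\Gamma}$, with different constants.

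**Concept disentanglement.** Our lower bounds use the true masks. These are the sparsest admissible masks, and no penalty on masks alone can distinguish such solutions from the truth. For $\varepsilon>0$, the lower bounds also hold with smooth $f$ and $g$.

**Theoretical contribution.** With binary masks all profiles vanish, so $B_i=A$. Part (a) then gives the dependence pattern behind the union and intersection theorems [1, 2]. The two middle cases of (4) describe what asymmetry adds.

For a single contraction, (2) reduces to $\max_{j\ne i}w_i/w_j$, the spectral spread of [13] with $i$ omitted. With several maps, the inner minimum matters: once dependence on one concept is ruled out, all resonances involving it become unavailable. The proofs are in the supplementary material.

## 5 Mask Diversity

**Computing the index.** Start from $B=A$ and repeatedly delete a companion minimizing $\kappa(j,B)$. The largest deleted value is $\kappa_i$. Indeed, each value is at most $\kappa_i$ by definition. By monotonicity, the first deletion from a maximizing set in (2) has value at least $\kappa_i$. This takes $O(d^2)$ linear programs.

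**Corollary 5.1 (Optimal Mask Counts).** *Let $d\ge9$.*

1. *With binary masks, identifying every concept requires $\binom K{\lfloor K/2\rfloor}\ge d$.*
2. *No family of at most two mask pairs identifies every concept.*
3. *For distinct $t_1,\dots,t_d\in(0,1)$, the three dense pairs with gains $1,\ e,\ e^{t_j}$ give $\Omega_i(\varepsilon)=O(\sqrt\varepsilon)$ for all $i$.*
4. *Adding a fourth pair with gains $e^{t_j^2}$ gives $\Omega_i(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$ for all $i$. No family of three pairs does so.*

The order of elimination is essential in item 3. For equally spaced $t_j$ and $i=2$, we have $\kappa(1,[d])=(d-2)/(d-1)$. Eliminating concept 1 first would give only $\varepsilon^{1/(d-1)}$, whereas the true rate is $\sqrt\varepsilon$.

**Corollary 5.2 (Random Masks).** *Draw all mask entries independently from one density on $(0,1]$.*

- *If $K\le d/2-\sqrt{d\log d}$, then every $\kappa_i$ is infinite with probability at least $1-d^{-2}$.*
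- *If $K\ge d/2+\sqrt{d\log d}+1$, then every $\kappa_i$ is zero with probability at least $1-d^{-1}$.*

**Unknown grouping.** Some restriction on soft masks is necessary, since $\hat a\propto g$ and $\hat b\propto f$ align any two positive embeddings. For dense masks, it is enough to use the smallest codebook that meets the tolerance.

**Proposition 5.3 (No Class Labels).** *Suppose every $S_k=[d]$ and any two gain vectors differ in at least two coordinates. Let the learner use $\hat K\le K$ mask pairs with entries in $[1/M,1]$, choosing a pair arbitrarily for each frame to satisfy (3). For sufficiently small $\varepsilon$, feasibility forces $\hat K=K$, and Theorem 4.3 holds for this larger class of solutions.*

This covers both constructions in Corollary 5.1 and, almost surely, the masks in Corollary 5.2.

## 6 Conclusion

Asymmetry between two masks can identify concepts that their supports cannot separate. The resonance index determines when this happens and at what rate.

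The gains are a property of the data, so softening a learner's masks does not by itself create them. We have not tested whether real videos have such gains. Our results also assume the correct embedding dimension, concern an interior cube, and have constants that depend on $d$. Sharp rates under mean-square alignment remain open.

# Supplementary Material

## A Proof

Lemma A.1 matches learned coordinates to concepts. Lemma A.2 transports their values along contractions generated by the gains, and Lemma A.3 shows that the learned gains are nearly correct along these contractions. Lemma A.4 then removes one companion at a time. Lemma A.5 supplies the lower bounds.

Put $N=\log(1/\varepsilon)$ and $R'=R/\Gamma$, with $\varepsilon>0$ sufficiently small. Constants $C$ may depend on the true masks, $R$, $M$ and any named direction $u$. Only finitely many directions are used, all determined by the true masks. An omitted nuisance is held at a fixed reference value.

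By continuity and full support, (3) holds everywhere on $L_k$, for all nuisances. The upper bounds use it only for $z\in Q_{R'}$.

We record two consequences of Definition 4.1.

- **(F1)** If $\sum_{l\in A}\beta_lw_l=0$ with $\beta\ge0$ and $\beta_j>0$ for some $j\ne i$, then $\kappa_i=\infty$ and $j\in B_i$. To see this, use the resonances $e_i+s\beta$ on $\{i\}\cup\operatorname{supp}\beta$ and let $s\to\infty$.
- **(F2)** We have $\kappa_i=0$ if and only if every resonance on $A$ vanishes outside $i$. For the forward direction, test any other resonance $\alpha$ on $B=\{i\}\cup\operatorname{supp}\alpha$.

**Lemma A.1 (Matching Coordinates).** *Let $\theta=1/(dM)$. After permuting the learned coordinates, $F_k=S_k$ for every $k$. For every $j$, there are also $z,z'\in Q_1$ differing only in coordinate $j$ with $|f_j(z)-f_j(z')|\ge\theta$. Finally,*

$$
|f_j(z,\nu)-f_j(z_A)|\le2dM\varepsilon\qquad(j\in A,\ z\in Q_{R'}). \tag{5}
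$$

*Proof.* **Step A: Find a permutation.** Say that $j$ *moves* $c$ if changing only $z_j$ within $Q_1$ can change $f_c$ by at least $\theta$. Suppose a set $J$ of concepts moves fewer than $|J|$ coordinates. Apply the Borsuk–Ulam theorem on the boundary of $[-1,1]^J$. It gives $z$ supported on $J$, with $\|z\|=1$, such that these coordinates agree at $z$ and $-z$.

Every other coordinate differs by less than $d\theta=1/M$. This contradicts $\|f(z)-f(-z)\|\ge2/M$. Hall's theorem therefore gives a relabeling under which $j$ moves $j$ for all $j$.

**Step B: Recover supports.** If $z,z'\in Q_{R'}$ agree on $S_k$, they pair in $L_k$ with a common $v$. Hence (3) gives

$$
|f_c(z,\nu)-f_c(z',\tilde\nu)|\le2M\varepsilon\qquad(c\in F_k). \tag{6}
$$

Since $2M\varepsilon<\theta$, it follows that $F_k\subseteq S_k$. Their sizes force equality.

Each coordinate outside $A$ is absent from some $S_{k_p}$, and every $S_{k_p}$ contains $A$. Use (6) to zero those coordinates one at a time, and once more to change the nuisance. This proves (5). ∎

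For $j\in S_k$, put $\mu_j^k=\hat a_j^k/\hat b_j^k\in[1/M,M]$. Define $\hat w_j$ from $\mu$ as $w_j$ was defined from $\lambda$. For $x\in\mathbb R^m$, let $T_x$ multiply each coordinate $l\in A$ by $e^{\langle x,w_l\rangle}$ and fix the others. Call $u\in\mathbb R^m$ *contracting on $B$* if $\langle u,w_l\rangle\ge0$ for every $l\in B$. Given $u$, write

$$
r_l=\langle u,w_l\rangle,\qquad \hat r_l=\langle u,\hat w_l\rangle.
$$

**Lemma A.2 (Transport).** *Let $u$ be contracting on $B\subseteq A$, with $\|u\|\le1$. For an integer $t\ge0$, put $n_t=\lfloor tu\rfloor$, rounding coordinate-wise. For $j\in A$ and $z\in Q_1$ supported on $B$,*

$$
\big|f_j(z)-e^{\langle n_t,\hat w_j\rangle}f_j(T_{-n_t}z)\big|\le C\varepsilon\sum_{s=0}^te^{s\hat r_j}. \tag{7}
$$

*If two such points $z,z'$ differ only in coordinate $l$, then*

$$
|f_j(z)-f_j(z')|\le Ce^{t(\hat r_j-r_l)}+C\varepsilon\sum_{s=0}^te^{s\hat r_j}. \tag{8}
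$$

*Proof.* **Step A: Compare two classes.** Suppose $y$ is supported on $A$ and $y,T_{e_p}y\in Q_{R'}$. Define $v_l=\lambda_l^{k_p}y_l$ on $A$, and $v_l=0$ elsewhere. Then $(y,v)\in L_{k_p}$ and $(T_{e_p}y,v)\in L_{k_0}$. Both $\mu_j^{k_p}f_j(y)$ and $\mu_j^{k_0}f_j(T_{e_p}y)$ are therefore within $M\varepsilon$ of $g_j(v)$. Dividing by either learned gain yields

$$
|f_j(T_{\pm e_p}y)-e^{\pm\hat w_{j,p}}f_j(y)|\le2M^2\varepsilon \tag{9}
$$

whenever both arguments lie in $Q_{R'}$ and are supported on $A$.

**Step B: Follow a lattice path.** Join each $n_s$ to $n_{s+1}$ by at most $m$ unit steps, changing each coordinate at most once. Every vertex $n$ on this segment satisfies $\|n-su\|\le2$. Since $|w_{l,p}|\le2\log\Gamma$ and $r_l\ge0$ on $B$,

$$
\|T_{-n}z\|\le\Gamma^{4m}\le R'.
$$

By (9), each step changes $e^{\langle n,\hat w_j\rangle}f_j(T_{-n}z)$ by at most $2M^{2+4m}\varepsilon e^{s\hat r_j}$. Summing proves (7). Inequality (8) follows from the Lipschitz bound, because $\|T_{-n_t}z-T_{-n_t}z'\|\le Ce^{-tr_l}$. ∎

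**Lemma A.3 (Calibration of Gains).** *If $u$ is contracting on $B_i$, then $|\hat r_i-r_i|\le C/N$.*

*Proof.* We may assume $m\ge1$ and, after rescaling, $\|u\|\le1$. First suppose $u$ is contracting on all of $A$. Take $t=\lfloor N/(8m\log M)\rfloor$. Since $|\hat r_j|\le2m\log M$, we have $e^{t|\hat r_j|}\le\varepsilon^{-1/4}$. The right side of (7) is then $O(N\varepsilon^{3/4})=o(1)$.

**Step A: Bound each rate from below.** For $j\in A$, take the two points from Lemma A.1 and zero their coordinates outside $A$. By (5) and (8),

$$
\theta\le Ce^{t(\hat r_j-r_j)}+o(1).
$$

Thus $t(\hat r_j-r_j)\ge-C$.

**Step B: Bound their sum from above.** Let $E=T_{-n_t}Q_1\subseteq Q_{R'}$. For $j\in A$ and $z\in Q_1$, (5) and (7) give

$$
f_j(T_{-n_t}z)=e^{-\langle n_t,\hat w_j\rangle}\big(f_j(z_A)+o(1)\big)+O(\varepsilon).
$$

As $e^{-t\hat r_j}\ge\varepsilon^{1/4}$, the oscillation of $f_j$ on $E$ is at most $Ce^{-t\hat r_j}$. The remaining coordinates have bounded oscillation. Since $f$ is bi-Lipschitz,

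$$
C^{-1}e^{-t\sum_{j\in A}r_j}\le M^{-d}\operatorname{vol}E\le\operatorname{vol}f(E)\le Ce^{-t\sum_{j\in A}\hat r_j}.
$$

Hence $t\sum_{j\in A}(\hat r_j-r_j)\le C$. Together with Step A, this gives $|\hat r_i-r_i|\le C/t\le C/N$.

**Step C: Extend to the stated directions.** For $j\in A\setminus B_i$, (F1) shows that $-w_j$ lies outside the cone generated by the profiles. Farkas' lemma gives $u^j$, contracting on $A$, with $\langle u^j,w_j\rangle>0$.

Now let $u$ be contracting on $B_i$, and let $u^*$ be a sufficiently large multiple of $\sum_ju^j$. Both $u^*$ and $u+u^*$ are contracting on $A$. Apply the preceding bound to each and subtract. ∎

**Lemma A.4 (Removing a Companion).** *Suppose $B_i\subseteq B\subseteq A$, $j\in B\setminus\{i\}$, and $\kappa=\kappa(j,B)<1$. For $z\in Q_1$,*

$$
|f_i(z_B)-f_i(z_{B\setminus\{j\}})|\le
\begin{cases}C\varepsilon N&\text{if }\kappa=0,\\ C\varepsilon^{1-\kappa}&\text{if }\kappa>0.\end{cases}
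$$

*Proof.* The linear program defining $\kappa(j,B)$ is feasible and bounded. By duality, there is $u_0$, contracting on $B$, with

$$
\langle u_0,w_j\rangle\ge1,\qquad\langle u_0,w_i\rangle=\kappa.
$$

Set $\rho=1/\|u_0\|$, $u=\rho u_0$ and $t=\lceil N/\rho\rceil$. Lemma A.3 gives $e^{s\hat r_i}\le Ce^{s\rho\kappa}$ for $0\le s\le t$. By (8), the required difference is at most

$$
Ce^{-t\rho(1-\kappa)}+C\varepsilon\sum_{s=0}^te^{s\rho\kappa}.
$$

The first term is $O(\varepsilon^{1-\kappa})$. The sum is $O(N)$ if $\kappa=0$ and $O(\varepsilon^{-\kappa})$ otherwise. ∎

**Lemma A.5 (Entangled Solutions).** *Each lower bound in (4) is attained using the true masks. If $\kappa_i\ge1$, there is a $0$-solution with positive entanglement in which $f_i$ depends on every concept in $B_i$.*

*Proof.* If $i$ has no companions, choose any $j\ne i$ and take $f=z+(\varepsilon/R)z_je_i$ and $g=v$. This gives entanglement $2\varepsilon/R$. From now on, assume $i$ has companions.

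**Step A: Perturb one coordinate.** Suppose $\chi$ depends only on $z_A$, is $C$-Lipschitz on $Q_{\Gamma^2R}$, and satisfies

$$
|\chi(T_{e_p}z)-e^{w_{i,p}}\chi(z)|\le C\varepsilon\qquad(z\in Q_R,\ 1\le p\le m). \tag{10}
$$

With division taken coordinate-wise on $A$, define

$$
f(z)=z+\tau\chi(z)e_i,\qquad g(v)=v+\tau\lambda_i^{k_0}\chi(v_A/\lambda^{k_0})e_i.
$$

Composing with the inverse generators gives encoders. For a sufficiently small constant $\tau>0$, both maps are $2$-bi-Lipschitz. With the true masks, the only possible alignment errors occur in coordinate $i$ of the classes $k_p$ with $p\ge1$. They equal

$$
\tau b_i^{k_p}\lambda_i^{k_0}\big(e^{w_{i,p}}\chi(z)-\chi(T_{e_p}z)\big).
$$

Reducing $\tau$ if necessary gives an $\varepsilon$-solution. Every coordinate other than $f_i$ varies by $2$ on $Q_1$ at fixed $z_i$. It remains to choose $\chi$ with large variation on the slice $z_i=1$.

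**Step B: Index zero.** For any companion $j$, take

$$
\chi(z)=\varepsilon z_i\log\max(|z_j|,\varepsilon).
$$

Its Lipschitz constant is bounded independently of $\varepsilon$. Multiplying $z_j$ by $e^{w_{j,p}}$ changes the logarithm by at most $|w_{j,p}|$, which proves (10). Its variation at $z_i=1$ is $\varepsilon N$.

**Step C: Positive index.** Put $\kappa=\min(\kappa_i,1)$. If $\kappa_i<1$, let $B$ attain the maximum in (2). Otherwise let $B=B_i$. For each $j\in B$, choose a resonance $\alpha^j$ on $B$ with $\alpha_j^j\ge\kappa$, taking $\alpha^i=e_i$. This is possible because a feasible linear program is either unbounded or attains its optimum. With $0^0=1$, define

$$
q(z)=\min_{j\in B}\ \prod_{l\in B}|z_l|^{\alpha_l^j}.
$$

All the products rescale identically, so $q(T_xz)=e^{\langle x,w_i\rangle}q(z)$.

On any fixed cube, $q\le C|z_l|^\kappa$ for every $l\in B$. Where $q>0$, it is therefore locally Lipschitz, and almost everywhere

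$$
|\partial_lq|\le Cq/|z_l|\le Cq^{1-1/\kappa}\qquad(l\in B). \tag{11}
$$

A continuous nonnegative function on a cube is Lipschitz if it is locally Lipschitz, with a uniform constant, wherever it is positive.

If $\kappa=1$, take $\chi=q$. It is Lipschitz by (11) and satisfies (10) with zero error. If $\kappa<1$, take

$$
\chi=\max(\varepsilon^{1-\kappa}q-\varepsilon,\ 0).
$$

Where $\chi>0$, we have $q>\varepsilon^\kappa$, so (11) gives $|\partial_l\chi|\le C$. Also, $\chi$ is within $\varepsilon$ of $\varepsilon^{1-\kappa}q$, which proves (10).

Finally, $q$ equals $1$ at $(1,\dots,1)$ and vanishes when any coordinate in $B$ is set to zero. The variation of $\chi$ at $z_i=1$ is thus at least $1$ when $\kappa=1$, and at least $\varepsilon^{1-\kappa}-\varepsilon$ otherwise. The same observation shows that $f_i$ depends on every concept in $B$. ∎

Mollifying $\chi$ at scale $\varepsilon$ keeps its Lipschitz constant bounded and changes it by $O(\varepsilon)$. This gives the smooth examples mentioned in Section 4.

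**Proof of Theorem 4.3.**

**(A) Rates.** Lemma A.5 gives all the lower bounds. By (5), it suffices to bound the variation of $f_i(z_A)$ at fixed $z_i$. This is zero if $A=\{i\}$ and is always at most $2M$, which settles the first and last cases.

If $\kappa_i<1$, then $B_i=\{i\}$. Every larger $B\subseteq A$ contains a companion $j$ with $\kappa(j,B)\le\kappa_i$. Starting from $A$, apply Lemma A.4 until only $i$ remains. At most $d-1$ errors are added, which proves the other two upper bounds with $h_i(s)=f_i(se_i)$.

**(B) Exact solutions.** By maximality of the core, every $B$ with $B_i\subsetneq B\subseteq A$ contains a companion $j$ with $\kappa(j,B)<1$. By monotonicity, $j\notin B_i$. We can therefore apply Lemma A.4 until only $B_i$ remains.

A $0$-solution is an $\varepsilon$-solution for every $\varepsilon>0$, and the permutation in Lemma A.1 does not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives $f_i(z,\nu)=f_i(z_{B_i})$ on $Q_1$. Together with Lemma A.5, this proves (a) and the identifiability criterion. When $B_i=\{i\}$, the true solution serves as the example in (a).

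**(C) Invertibility.** Parts (A) and (B) give $|f_i(z,\nu)-h_i(z_i)|\le\delta$ on $Q_1$, with $\delta\le C\Omega_i(\varepsilon)$. By invariance of domain and the lower Lipschitz bound, the image of a ball of radius $\rho$ about $z$ contains the ball of radius $\rho/M$ about $f(z)$. So on any interval $[x-\rho,x+\rho]\subseteq[-1,1]$, the function $h_i$ reaches at least $h_i(x)+\rho/M-\delta$ and at most $h_i(x)-\rho/M+\delta$.

It follows that the oscillation of $h_i$ on $[s,s']$ is at least $|s-s'|/M-2\delta$. It also follows that its maximum and minimum there are each attained within $M\delta$ of an endpoint. Since $h_i$ is $M$-Lipschitz,

$$
|h_i(s)-h_i(s')|\ge|s-s'|/M-2(1+M^2)\delta.\qquad∎
$$

**Proof of Corollary 5.1.** Call $\{k:i\in S_k\}$ the *activity set* of $i$.

**(A) Binary masks.** By (F1), a concept with a companion has infinite index. Thus no concept's activity set can be contained in another's, and Sperner's theorem gives item 1.

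**(B) Constructions.** With three pairs, $w_j=(1,t_j)$. Every resonance is then a probability vector under which the $t_l$ have mean $t_i$. Given $B$, choose $j\in B$ with $t_j$ farthest from $t_i$. Then

$$
\alpha_j|t_j-t_i|\le\sum_{l\ne j}\alpha_l|t_l-t_i|\le(1-\alpha_j)|t_j-t_i|.
$$

Hence $\kappa_i\le1/2$, with equality if $t_i$ is the midpoint of two other values. With four pairs, $w_j=(1,t_j,t_j^2)$, so every resonance satisfies $\sum_l\alpha_l(t_l-t_i)^2=0$. By (F2), $\kappa_i=0$.

**(C) Optimality.** Suppose two concepts have the same activity set, of size at most two. Their profiles are scalars, interpreted as zero if $m=0$. Label them so that $|w_i|\ge|w_j|$. If $w_iw_j>0$, then $\kappa_i\ge w_i/w_j\ge1$. Otherwise (F1) gives $\kappa_i=\infty$. So if all concepts are identifiable, each such activity set occurs at most once. For $K\le2$, this forces $d\le3$.

For $K=3$, suppose three concepts are active in all classes. Their profiles in $\mathbb R^2$ are linearly dependent. If the nonzero coefficients have one sign, (F1) makes some index infinite. Otherwise one sign occurs exactly once, and (F2) makes the corresponding index positive. The rate $\varepsilon\log(1/\varepsilon)$ therefore permits at most two such concepts. There are six other activity sets, so $d\le8$. ∎

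**Proof of Corollary 5.2.** For $K=1$, every index is infinite. For $K\ge2$, the profiles are i.i.d., symmetric about zero, and have a density on $\mathbb R^{K-1}$. Wendel's theorem [15] states that $n$ such vectors in $\mathbb R^m$ lie in a common open half-space through the origin with probability

$$
\Pr[\operatorname{Bin}(n-1,\tfrac12)\le m-1].
$$

In the first regime, Hoeffding's inequality bounds this probability by $d^{-2}$ for $n=d$ and $m=K-1$. Outside this event, zero lies in the convex hull of the profiles. They are almost surely nonzero, so the resulting relation involves at least two concepts. By (F1), every index is infinite.

In the second regime, condition on $w_i$ and project the other profiles onto $w_i^\perp$. If the projections lie in an open half-space, every resonance vanishes outside $i$, so $\kappa_i=0$. By Wendel's theorem and Hoeffding's inequality, this fails with probability

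$$
\Pr[\operatorname{Bin}(d-2,\tfrac12)\ge K-2]\le d^{-2}.
$$

A union bound over $i$ completes the proof. ∎

**Proof of Proposition 5.3.** Let $Z$ consist of the points of $Q_{R'}$ with at most one coordinate of absolute value below $C_0\varepsilon$. It is path-connected: first move the small coordinate, if any, to $R'$, and then move each other coordinate there. Every point of $Q_{R'}$ is within $C_0\varepsilon$ of $Z$. Since gain vectors differ in at least two coordinates, a sufficiently large constant $C_0$ ensures

$$
\|(\lambda^k-\lambda^{k'})\odot z\|>2M^2\varepsilon\qquad(z\in Z,\ k\ne k'). \tag{12}
$$

Say that a codebook entry *serves* class $k$ at $(z,\nu,\nu')$ if it satisfies (3) with $v=\lambda^k\odot z$. This is a closed condition. By full support, every class is served by some entry at every point.

If one entry served two classes, their frame embeddings would differ by at most $2M\varepsilon$. Their frame latents would then differ by at most $2M^2\varepsilon$, contradicting (12) on $Z$. Thus $\hat K=K$, and at every point with $z\in Z$, serving is a bijection between entries and classes.

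The finitely many bijections partition the product of $Z$ and the nuisance spaces into closed sets. This product is connected, so one bijection works throughout. By Lipschitz continuity, the same assignment satisfies (3) with tolerance $C\varepsilon$ for all $z\in Q_{R'}$. This is all that the upper bounds require. For a $0$-solution, let $\varepsilon\to0$ along a sequence on which the bijection is constant. The solutions of Lemma A.5 belong to the larger class, so the lower bounds hold as well. ∎
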